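# Maximum likelihood tomography is inadmissible by a quadratic margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood estimation (MLE) of a quantum state is known to be inadmissible, but it has not been clear whether any estimator that dominates it is appreciably better. We show that one is quadratically better. Suppose $N$ copies of a $d$-dimensional state are measured in random bases, with any fixed rate $\eta\in(0,1)$ of white readout noise, where $d$ is large and $N\ge d^3\log^3d$. We construct an estimator whose expected infidelity is strictly below that of MLE at *every* state. At every pure state it is $O(d/N+e^{-cd}/\sqrt N)$, while that of MLE is of order $\sqrt{d/N}$. No estimator that dominates MLE can avoid either term, apart from the values of the constants. The gain comes from reporting pure states more often than MLE does. An exponentially small hedge, applied to different datasets, pays for it at all other states.

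**Introduction:** Maximum likelihood [1] is the standard way to turn tomographic data into a density matrix. Ferrie and Blume-Kohout [2] showed that it is *inadmissible* for infidelity and other common losses: some other estimator is never worse and sometimes better. Their argument uses Wald's complete class theorem, so it neither identifies that estimator nor bounds the improvement. They gave numerical examples for a qubit, and suggested that MLE is probably accurate enough for most purposes. The significance of their theorem therefore rests on a quantitative question. How much accuracy can be gained over MLE without losing any, anywhere?

We answer this for infidelity at pure states, the usual targets of an experiment. With non-adaptive measurements, infidelity near a pure state generically scales as $1/\sqrt N$, and the accepted remedy is to adapt the measurements [3]. The cause is that noise gives the estimate spurious small eigenvalues. Scholten and Blume-Kohout [4] described them by random matrix theory, assuming isotropic Fisher information. Acharya, Kypraios and Guţă [5] used that picture to find the Bures risk of projected least squares.

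The spurious eigenvalues can be removed by thresholding [6,7] or by assuming purity [8]. But this does harm when small eigenvalues are real, a price familiar from Hodges' estimator and its sparse relatives [9]. Hedging [10] makes the opposite trade, and loses to MLE near pure states. Explicit estimators that dominate a constrained MLE are known for classical normal means [11,12]. We know of no earlier tomographic estimator that both dominates MLE and improves its rate.

In this Letter we construct one, by thresholding on one set of datasets and hedging on another. For $N$ ranging from nearly $d^3$ to exponential in $d$, it lowers the pure-state infidelity from order $\sqrt{d/N}$ to order $d/N$. This is the best rate possible even with collective measurements and a promise of purity. Our lower limit on $N$ is within logarithms of the order $d^3$ copies that independent measurements need to estimate a general state at all [13].

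**Background:** Each copy of $\rho$ is measured in its own Haar-random basis. With probability $\eta\in(0,1)$, the detector reports a uniformly random outcome instead. The likelihood depends only on the reported basis vector $u$, whose density is
$$p_\rho(u)=\eta+v\,z_\rho(u),\qquad z_X(u)=d\langle u|X|u\rangle,\qquad v=1-\eta .$$
Densities and integrals refer to the uniform probability measure on unit vectors. The normalized log-likelihood, and its mean under a density $q$, are
$$\ell(\rho)=\frac1N\sum_i\log p_\rho(u_i),\qquad \ell_q(\rho)=\int q\log p_\rho .$$
Thus $\nabla\ell_q(\rho)=vd\int|u\rangle\langle u|\,q/p_\rho$. We measure the discrepancy between the data and $q$ by
$$Z_q=\sup_\rho\|\nabla\ell(\rho)-\nabla\ell_q(\rho)\|,$$
where $\|\cdot\|$ is the operator norm. When $q=p_\tau$ we write $\ell_\tau$ and $Z_\tau$.

The MLE is denoted $\sigma$. For $N\ge d^2$, the function $\ell$ is almost surely strictly concave, so $\sigma$ is unique and rotates with the data.

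For $X\ge0$ let $f(\rho,X)=\mathrm{Tr}\sqrt{\sqrt\rho X\sqrt\rho}$. Infidelity is defined either as $L_1=1-f$, as in [2], or as $L_2=1-f^2$. We treat both, and note that $L_1\le L_2\le2L_1\le\|\rho-\hat\rho\|_1$. The *risk* is $R_j(\rho,\hat\rho)=\mathbb E_\rho L_j(\rho,\hat\rho)$.

Eigenvalues $\lambda_k$ are listed in decreasing order, and $t(\rho)=1-\lambda_1(\rho)$ is the *impurity*. A pure state and its unit vector share a symbol. Throughout,
$$N\ge d^3\log^3d,\qquad\epsilon=\sqrt{d/N},\qquad n=d-1,$$
so that $N\epsilon^2=d$ and $d\epsilon=o(1)$. Positive constants $c,C$, including those implied by $\asymp$ and $O(\cdot)$, depend only on $\eta$ unless a subscript says otherwise. We take $d$ large in terms of all fixed parameters. The symbol $o(1)$ refers to $d\to\infty$, uniformly in $N$.

We need some elementary estimates. The formula $\int|u\rangle\langle u|^{\otimes k}=\sum_{\pi\in S_k}\pi/[d(d+1)\cdots(d+k-1)]$ gives
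$$\int z_Xz_Y=\frac{d(\mathrm{Tr}X\,\mathrm{Tr}Y+\mathrm{Tr}XY)}{d+1},\quad\int z_{\omega_1}\cdots z_{\omega_k}\le k!,\quad\int z_\Delta^4\le9\|\Delta\|_2^4\tag{1}$$
for states $\omega_i$ and traceless Hermitian $\Delta$. Call a density $q$ *tame* if $p_\tau/2\le q\le2p_\tau$ for some state $\tau$. For tame $q,q'$, Eq. (1), the bound $p_\rho\ge\eta$ and Cauchy–Schwarz give
$$\int q\,z_\Delta^2/p_\rho^2\asymp\|\Delta\|_2^2,\tag{2}$$
$$\|\nabla\ell_q(\rho)-\nabla\ell_{q'}(\rho')\|\le C\big(\|q-q'\|_{L^2}+\|\rho-\rho'\|_2\big).\tag{3}$$
The lower bound in (2) uses $(\int z_\Delta^2)^2\le\int z_\Delta^2p_\rho^{-2}\int z_\Delta^2p_\rho^2$. So $\ell_q$ is strongly concave, and since $\nabla\ell_\tau(\tau)=v\mathbb 1$,
$$\mathrm{KL}(\tau\|\rho):=\ell_\tau(\tau)-\ell_\tau(\rho)\asymp\|\tau-\rho\|_2^2.\tag{4}$$
Also $\|p_\tau-p_\rho\|_{L^2}\le\|\tau-\rho\|_2$. By Cauchy–Schwarz, every set $E$ of datasets therefore satisfies
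$$\Pr\nolimits_\tau(E)^2\le\Pr\nolimits_\rho(E)\,e^{CN\|\tau-\rho\|_2^2}.\tag{5}$$
Finally, $\rho-\tau$ has at most $\operatorname{rank}\tau$ negative eigenvalues, so
$$\|\rho-\tau\|_1\le2(\operatorname{rank}\tau)\|\rho-\tau\|,\qquad\|\rho-\tau\|_1\le2\|\rho-\tau\|+4t(\tau).\tag{6}$$
The second bound follows by applying the first to a leading eigenstate of $\tau$.

We use symmetrization, contraction, Bernstein's inequality, and the limiting spectrum and largest eigenvalue of the Gaussian unitary ensemble (GUE) in their textbook forms [14]. We also use four quantitative results.

* **Talagrand's inequality** [15]. Let $Y$ be the supremum of the empirical means, over $N$ i.i.d. samples, of a separable class of centered functions bounded by $\beta$ with variances at most $w$. Then $\Pr(|Y-\mathbb EY|\ge x)\le2\exp[-cNx^2/(w+\beta\mathbb EY+\beta x)]$.
* **Matrix Chernoff bound** [16]. Take $N$ i.i.d. positive $D\times D$ matrices with norm at most $\beta$ and mean $F\ge w\mathbb 1$. For $0<x<1$, their average lies between $(1-x)F$ and $(1+x)F$ except with probability $2De^{-x^2Nw/3\beta}$.
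* **Zhai's theorem** [17]. For centered i.i.d. vectors $X_i\in\mathbb R^D$ with $|X_i|\le\beta$, the quadratic Wasserstein distance from $N^{-1/2}\sum X_i$ to the Gaussian with the same covariance is at most $5\sqrt D\beta(1+\log N)/\sqrt N$.
* **Haar concentration** [18]. A function on $U(n)$ that is $\beta$-Lipschitz for $\|\cdot\|_2$ exceeds its mean by $\beta x$ with probability at most $e^{-nx^2/12}$.

**Main result:** Separate the leading eigenstate of the MLE from the rest:
$$\sigma=(1-m)\hat\psi+B,\qquad m=t(\sigma)=\mathrm{Tr}B .$$
Call a dataset *regular* if $Z_\sigma\le A\epsilon$. This says that the data resemble a typical sample from their own MLE. We modify the MLE on two sets.

* $\mathcal S$ contains the regular datasets with $b\epsilon\le m\le\epsilon/b$, $\ \|B\|\le\delta^2\epsilon$ and $\mathrm{Tr}\sqrt B\le\delta\sqrt{d\epsilon}$. Here the impurity is shared among many eigenvalues, though effectively among far fewer than $d$.
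* $\mathcal H$ contains the regular datasets for which $B=m\hat\phi$ has rank one and $M\epsilon\le m\le3M\epsilon$.

With $h=e^{-ad}\epsilon$, the estimator is
$$\rho^\star=\begin{cases}\hat\psi&\text{on }\mathcal S,\\ \big(\sigma+h\hat\phi+h\mathbb 1/d\big)/(1+2h)&\text{on }\mathcal H,\\ \sigma&\text{otherwise.}\end{cases}$$
The parameters $b,A,M,a,\delta$ will be chosen in that order, with $\delta<1\le M,a$. In particular $\mathcal S$ and $\mathcal H$ are disjoint. Once $b$ and $A$ are fixed, we absorb them into $c$ and $C$.

**Theorem 1.** *For every $\eta\in(0,1)$ there are parameters and constants $c,C,d_0>0$ such that the following hold for $d\ge d_0$, $N\ge d^3\log^3d$ and $j=1,2$.*

*(i) For every state $\rho$, $\ R_j(\rho,\rho^\star)<R_j(\rho,\sigma)$.*

*(ii) If $t(\rho)\le c\sqrt{d/N}$, and in particular if $\rho$ is pure, then*
$$R_j(\rho,\sigma)\ge c\sqrt{\frac dN},\qquad R_j(\rho,\rho^\star)\le t(\rho)+C\left(\frac dN+\frac{e^{-cd}}{\sqrt N}\right).$$

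*Remark:* Pure states almost always produce data in $\mathcal S$ (Lemma 2). Reporting $\hat\psi$ there helps all states with impurity up to a large multiple of $\epsilon$ (Lemma 4). The hedge on $\mathcal H$ helps all states with impurity above a smaller multiple (Lemma 6). Each modification may hurt the remaining states, but there the other one outweighs it (Lemma 7 and the choice of $h$).

The proof requires seven lemmas.

**Lemma 1.** *If the data are drawn from a tame $q$, then $\Pr(Z_q>A_0\epsilon)\le e^{-d}$ for a constant $A_0$, and $\mathbb EZ_q^2\le C\epsilon^2$. If the state $\tau$ maximizes $\ell_q$, then*
$$\|\sigma-\tau\|_1\le C\big(Z_q+\min\{t(\tau),t(\sigma)\}\big).\tag{7}$$
*The last term may be omitted when $\operatorname{rank}\tau\le2$.*

*Proof.* As in [19], take a net $\mathcal N$ of at most $81^d$ unit vectors such that $\|X\|\le2\max_{x\in\mathcal N}|\langle x|X|x\rangle|$ for Hermitian $X$. For $x\in\mathcal N$, let $Y_x$ be the largest deviation, over $\rho$, of the empirical mean of $z_x/p_\rho$ from its expectation.

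At each $u$, the quantity $z_x/p_\rho-z_x/\eta$ is an $\eta^{-2}$-Lipschitz function of $z_xz_\rho$ that vanishes at zero. Symmetrization and contraction, with random signs $s_i$, give
$$\mathbb EY_x\le\frac C{\sqrt N}+C\,\mathbb E\max_{y\in\mathcal N}\Big|\frac1N\sum_is_iz_x(u_i)z_y(u_i)\Big| .$$
Since $z_x\le d$, Eq. (1) gives $\int q(z_xz_y)^k\le2d^{k-2}(k+3)!$ for $k\ge2$. Bernstein's inequality then yields $\mathbb EY_x\le C(\epsilon+d^2/N)\le C\epsilon$.

The functions $z_x/p_\rho$ are bounded by $Cd$ and have variance at most $C$. By Talagrand's inequality, $\Pr(Y_x>(C+k)\epsilon)\le2e^{-ckd}$ for $k\ge1$. A union bound over $\mathcal N$ proves both claims about $Z_q$.

Strong concavity and $\ell(\sigma)\ge\ell(\tau)$ give
$$c\|\sigma-\tau\|_2^2\le\ell_q(\tau)-\ell_q(\sigma)\le Z_q\|\sigma-\tau\|_1 .$$
The remaining claims follow from (6). ∎

The next lemma adapts the random matrix picture of [4,5] to the true likelihood, whose Fisher information is anisotropic.

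**Lemma 2.** *Let $b$ be small and $A$ large, depending only on $\eta$. For every $\delta>0$ and every pure $\psi$, $\ \Pr_\psi(\mathcal S)\ge1-e^{-c_\delta d}$.*

*Proof.* By Lemma 1 we may assume $Z_\psi\le A_0\epsilon$. Then $\|\sigma-\psi\|_1\le C\epsilon$, and by (3) the dataset is regular if $A$ is large.

*The local likelihood.* Consider states with $\|\rho-\psi\|_1\le C\epsilon$, written in blocks along $\psi$ and $\psi^\perp$:
$$\rho=\psi+\Delta=\begin{pmatrix}1-s&y^\dagger\\y&X\end{pmatrix},\qquad s=\mathrm{Tr}X .$$
The numbers $x_i=vz_\Delta(u_i)/p_\psi(u_i)$ are $O(d\epsilon)=o(1)$, so
$$\ell(\rho)-\ell(\psi)=\mathrm{Tr}[\Delta\nabla\ell(\psi)]-\frac{1+o(1)}{2N}\sum_ix_i^2 .$$
Each $x_i^2$ is a quadratic form in $\Delta$ of norm at most $Cd^2$. Its mean satisfies $F(\Delta)\asymp\|\Delta\|_2^2$ by (2). Apply the matrix Chernoff bound with $x=1/\log d$. Except with probability $e^{-d}$, the average of these forms is $(1+o(1))F$.

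The form $F$ is invariant under unitaries on $\psi^\perp$. The components $s$, $y$ and $X-s\mathbb 1/n$ carry inequivalent irreducible representations of that group. Hence $F=\alpha s^2+\beta|y|^2+\gamma\|X\|_2^2$ with $\alpha,\beta,\gamma\asymp1$. Let $G$ be the compression of $\nabla\ell(\psi)-\langle\psi|\nabla\ell(\psi)|\psi\rangle\mathbb 1$ to $\psi^\perp$, and let $g=\lambda_1(G)$. Up to a function of $y$ and an error $o(\epsilon^2)$, the log-likelihood equals
$$\Phi(X)=-\frac\alpha2\Big(s-\frac g\alpha\Big)^2-\frac\gamma2\|X\|_2^2-\mathrm{Tr}[(g-G)X].\tag{8}$$

*The spectrum of $G$.* We have $\mathbb EG=0$, and the traceless part of $G$ is
$$\frac1N\sum_i\omega_i\big(n|\theta_i\rangle\langle\theta_i|-\mathbb 1\big),\qquad\omega_i=\frac{v(d-z_\psi(u_i))}{n\,p_\psi(u_i)} .$$
Here $\theta_i$ is a uniform unit vector in $\psi^\perp$, independent of $\omega_i$. Also $0\le\omega_i\le C$ and $\mathbb E\omega_i=v$. The summands have Hilbert–Schmidt norm at most $Cd$. By (1), their covariance on traceless matrices is $\nu^2$ times the identity, where $\nu^2=\frac n{n+1}\mathbb E\omega_i^2\asymp1$.

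Zhai's theorem couples this traceless part to $\nu/\sqrt N$ times a traceless GUE matrix, with mean error $O(d^2\log N/N)=o(\epsilon)$. Let $\Lambda_k$ be the average of the $k$ largest eigenvalues of $G$. If $k/d\to\kappa$, it follows that
$$\mathbb E\Lambda_k=\nu\epsilon\,(\zeta(\kappa)+o(1)).$$
Here $\zeta(\kappa)$ is the mean of the top $\kappa$-fraction of the semicircle law on $[-2,2]$, and $\zeta(0)=2$.

Now $\Lambda_k$ is the supremum, over rank-$k$ projectors $P$ on $\psi^\perp$, of the empirical mean of $vz_{P/k-\psi}/p_\psi$. These functions are centered, bounded by $Cd$, and have variance at most $C$. Fix a small $\kappa>0$ and a much smaller $\vartheta>0$. By Talagrand's inequality, except with probability $6e^{-c\vartheta^2d}$,
$$|g-2\nu\epsilon|\le\vartheta\epsilon,\qquad\Lambda_{\lceil\sqrt d\rceil}\ge g-\vartheta\epsilon,\qquad\Lambda_{\lceil\kappa d\rceil}\le g-c_\kappa\epsilon .\tag{9}$$

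*The spectrum of $\sigma$.* Let $s,y,X$ now be the blocks of $\sigma$. Let $P$ project onto the top $k=\lceil\sqrt d\rceil$ eigenvectors of $G$. Keep $y$, replace $X$ by $X'=gP/(\alpha k)+2yy^\dagger$, and replace $s$ by $\mathrm{Tr}X'$. The result is a state within $C\epsilon$ of $\psi$, and $\Phi(X')\ge-C\vartheta\epsilon^2$ by (9). Since $\sigma$ maximizes $\ell$,
$$(s-g/\alpha)^2+\|X\|_2^2+\mathrm{Tr}[(g-G)X]\le C\vartheta\epsilon^2.\tag{10}$$
Thus $s\asymp\epsilon$ and $\|X\|\le C\sqrt\vartheta\,\epsilon$.

Let $P'$ project onto the top $\lceil\kappa d\rceil$ eigenvectors of $G$. By (9) and (10), $\mathrm{Tr}[(\mathbb 1-P')X]\le C_\kappa\vartheta\epsilon$. Applying Cauchy–Schwarz on $P'$ and on its complement gives
$$\mathrm{Tr}\sqrt X\le\big(C\sqrt\kappa+C_\kappa\sqrt\vartheta\big)\sqrt{d\epsilon}.$$
Interlacing gives $\lambda_k(B)\le\lambda_k(X)$, and $s-2|y|^2\le m\le s$ with $|y|\le C\epsilon$. So the dataset lies in $\mathcal S$ if $\kappa$, and then $\vartheta$, are small enough in terms of $\delta$. ∎

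From here on, fix a true state $\rho_0$ with impurity $t$. The risks, and the probabilities of $\mathcal S$ and $\mathcal H$, depend only on its spectrum. We may therefore compute them with $\rho=U\rho_0U^\dagger$ for Haar-random $U$. Given the data, $\rho$ has a posterior density proportional to $e^{N\ell(\rho)}$. For either loss, define
$$\Gamma=L_j(\rho,\sigma)-L_j(\rho,\rho^\star),\qquad r=\|\rho-\hat\psi\| .$$
We must show that the *gain* $\Gamma$ has positive mean.

On a regular dataset, (3) bounds the gradient of $\ell-\ell_{\hat\psi}$ by $C(\epsilon+m)$. Together with (4) and (6), this gives
$$\big|\ell(\rho)-\ell(\hat\psi)+\mathrm{KL}(\hat\psi\|\rho)\big|\le C(\epsilon+m)r,\qquad\mathrm{KL}(\hat\psi\|\rho)\asymp r^2.\tag{11}$$
We will sometimes write $\rho=V\rho'V^\dagger$ and condition on $\rho'$. Here $V$ fixes $\hat\psi$, and under the prior it is Haar-random on $\hat\psi^\perp$ and independent of $\rho'$. Neither $r$ nor $\mathrm{KL}(\hat\psi\|\rho)$ depends on $V$.

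**Lemma 3.** *Let $r_0=t+m+\epsilon$. There is a constant $C_1$ such that, on every regular dataset and for all $k\ge C_1$, the posterior probability of $r>kr_0$ is at most $e^{-kd}$.*

*Proof.* Let $\chi$ be the image under $U$ of a leading eigenstate of $\rho_0$. Then $\|\rho-\chi\|=t$, and under the prior
$$\Pr(\|\chi-\hat\psi\|\le x)=\min\{x,1\}^{2d-2}.\tag{12}$$
So the shell $kr_0<r\le(k+1)r_0$ has at most $(k+2)^{2d}$ times the prior mass of the ball $r\le2r_0$. By (11), $\ell(\rho)-\ell(\hat\psi)$ is at least $-Cr_0^2$ on the ball. For large $k$ it is at most $-ck^2r_0^2$ on the shell. Use $Nr_0^2\ge d$ and sum over shells. ∎

**Lemma 4.** *On $\mathcal S$, the posterior mean of $\Gamma$ is always at least $-C\sqrt{\epsilon(t+\epsilon)}$. For each $T$, if $\delta$ is small enough in terms of $T$, it is at least $b\epsilon/4$ whenever $t\le T\epsilon$.*

*Proof.* Let $s=1-\langle\hat\psi|\rho|\hat\psi\rangle\le r$. The triangle inequality for $\|\sqrt\rho\sqrt\sigma\|_1$ gives $f(\rho,\sigma)\le\sqrt{(1-m)(1-s)}+f(\rho,B)$. Since $f(\rho,\hat\psi)=\sqrt{1-s}$, both losses satisfy
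$$\Gamma\ge\tfrac12m(1-r)-3f(\rho,B),\qquad f(\rho,B)\le\sqrt{rm}.\tag{13}$$
By Lemma 3, the posterior mean of $r$ is at most $C(t+\epsilon)$. This proves the first claim.

Now let $t\le T\epsilon$. By Lemma 3 and Cauchy–Schwarz, the event $r>C_1r_0$ contributes $o(\epsilon)$ to the mean of $f(\rho,B)$. Otherwise $r\le C_T\epsilon$, and we condition on $\rho'$. By (11), the posterior density of $V$ relative to Haar measure is at most $e^{C_Td}$.

Let $Y$ be the compression of $\rho'$ to $\hat\psi^\perp$, so that $f(\rho,B)=\|\sqrt YV^\dagger\sqrt B\|_1$. This function of $V$ has Lipschitz constant at most $\sqrt{s\|B\|}\le C_T\delta\epsilon$. By concavity of $f$, its Haar mean is at most $\sqrt{s/n}\,\mathrm{Tr}\sqrt B\le C_T\delta\epsilon$.

Apply Haar concentration with $x$ large enough, in terms of $T$, to overcome the factor $e^{C_Td}$. It shows that $f(\rho,B)\le C_T'\delta\epsilon$ except with posterior probability $e^{-d}$. Hence the posterior mean of $f(\rho,B)$ is at most $(C_T'\delta+o(1))\epsilon$. Substitute this into (13) and use $m\ge b\epsilon$. ∎

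To analyze the hedge, we need to know how the mean log-likelihood depends on the state that generates the data.

**Lemma 5.** *For states $\omega$ and $\rho$, $\ \ell_\omega(\rho)=w_0(\rho)+\mathrm{Tr}[\omega W(\rho)]$. Here $w_0$ is unitarily invariant, $W$ is unitarily covariant and commutes with $\rho$, and*
$$c(\rho-\lambda_d\mathbb 1)\le W(\rho)\le C\rho .$$

*Proof.* By phase symmetry, $d\int|u\rangle\langle u|\log p_\rho$ is diagonal in an eigenbasis of $\rho$. Its entries are $\mu_k=\int z_k\log p_\rho$, where $z_k=d|u_k|^2$. Let $W$ have eigenvalues $v(\mu_k-\mu_d)$.

For $k<d$, given $z_k+z_d$ and the other coordinates, $z_k$ is uniform on $[0,z_k+z_d]$. Integrating by parts along this segment gives
$$\mu_k-\mu_d=v(\lambda_k-\lambda_d)\int z_kz_d/p_\rho .$$
The last integral lies between $c$ and $C$, by (1) and Cauchy–Schwarz. ∎

**Lemma 6.** *If $M$ is large enough, there is $T_1$, depending only on $M$ and $\eta$, such that on $\mathcal H$ the posterior mean of $\Gamma$ is at least $h$ whenever $t\ge T_1\epsilon$. For every $t$, $\ \Gamma\ge-2h$ on $\mathcal H$.*

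*Proof.* Put $X=h(\hat\phi+\mathbb 1/d)$, $f=f(\rho,\sigma)$ and $g=f(\rho,\sigma+X)-f\ge0$. From $f+g=\sqrt{1+2h}\,f(\rho,\rho^\star)$ we get $\Gamma\ge fg-2h$ for both losses. So it suffices to show that $fg\ge6h$ with posterior probability at least $1/2$. Below, $\lambda_k$ are the eigenvalues of $\rho$.

*A bound on $g$.* Suppose $|y\rangle\langle y|\le\rho$, so that $y=\sqrt\rho\,w$ with $|w|\le1$. The matrix $(\sqrt\rho(\sigma+X)\sqrt\rho)^{1/2}-(\sqrt\rho\sigma\sqrt\rho)^{1/2}$ is positive and has trace $g$, so its norm is at most $g$. Applying it to $w$ gives
$$g\ge\sqrt{\langle y|\sigma+X|y\rangle}-\sqrt{\langle y|\sigma|y\rangle}.\tag{14}$$
If also $y\perp\hat\psi$, then, because $h\le m$,
$$g\ge\frac h3\sqrt{\frac{|\langle\hat\phi|y\rangle|^2+|y|^2/d}m}.\tag{15}$$

*An alignment estimate.* Let $Y\ge0$ act on a space of dimension at most $d$. Let a unit vector $\xi$ have density proportional to $\exp N[\langle\xi|Y|\xi\rangle+e(\xi)]$, where $|e|\le\beta$ and $\beta\ge\epsilon^2$. The set on which $\langle\xi|Y|\xi\rangle\ge\|Y\|/2$ contains a cap of uniform measure at least $2^{-d}$. Therefore
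$$\Pr\big(\langle\xi|Y|\xi\rangle<\|Y\|/2-4\beta\big)\le2^de^{-2N\beta}\le e^{-d}.\tag{16}$$

*A bound on $f$.* By (11) and Lemma 5, Eq. (16) applies to $\xi=U^\dagger\hat\psi$ with $Y=W(\rho_0)$ and $\beta=Cm$. It gives $\langle\hat\psi|\rho|\hat\psi\rangle\ge c(\lambda_1-\lambda_d)-Cm$. This overlap is also at least $\lambda_d$, and $m=o(1/d)=o(\lambda_1)$. So except with posterior probability $e^{-d}$,
$$f^2\ge(1-m)\langle\hat\psi|\rho|\hat\psi\rangle\ge c\lambda_1.\tag{17}$$

There are now three cases. The small constant $t_0$ is fixed in the third.

*Case 1: $\lambda_2<t/2$.* Then $\lambda_3\ge t/2d$. Choose $y$ orthogonal to $\hat\psi$ and $\hat\phi$, in the span of the top three eigenvectors of $\rho$, with $|y|^2=\lambda_3$. For $t\ge\epsilon$, Eq. (14) gives $g\ge\sqrt{h\lambda_3/d}\ge he^{ad/2}/2d$. Since $f\ge c/\sqrt d$, we get $fg\ge6h$.

*Case 2: $\lambda_2\ge t/2$ and $t\ge t_0$.* Choose $y\perp\hat\psi$ in the span of the top two eigenvectors, with $|y|^2=\lambda_2$. By (15) and (17), $fg\ge cht_0/\sqrt{dm}$. This exceeds $6h$ because $dm=o(1)$.

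*Case 3: $\lambda_2\ge t/2$ and $t<t_0$.* Take $T_1\ge3M+1$. By Lemma 3 we may assume $r\le2C_1t$, and we condition on $\rho'$. Regularity and $\ell_\sigma=(1-m)\ell_{\hat\psi}+m\ell_{\hat\phi}$ give
$$\ell(V\rho'V^\dagger)=\text{const}+m\langle\xi|W(\rho')|\xi\rangle+O(\epsilon t),\qquad\xi=V^\dagger\hat\phi .$$
By Lemma 5, the compression of $W(\rho')$ to $\hat\psi^\perp$ has norm at least $c(\lambda_2-\lambda_d)\ge ct$. By (16), except with probability $e^{-d}$,
$$\langle\hat\phi|\rho|\hat\phi\rangle\ge ct-Ct/M\ge c't,$$
provided $M$ is large. The constants here do not depend on $M$.

Let $w$ be the normalized component of $\sqrt\rho|\hat\phi\rangle$ orthogonal to $\sqrt\rho|\hat\psi\rangle$, and let $y=\sqrt\rho\,w$. Then $y\perp\hat\psi$, and if $t_0$ is small,
$$|\langle\hat\phi|y\rangle|^2=\langle\hat\phi|\rho|\hat\phi\rangle-\frac{|\langle\hat\psi|\rho|\hat\phi\rangle|^2}{\langle\hat\psi|\rho|\hat\psi\rangle}\ge c't-2r^2\ge c't/2 .$$
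By (15) and (17), $fg\ge ch\sqrt{T_1/M}$. This exceeds $6h$ when $T_1$ is large. ∎

The last lemma shows that a sufficiently impure state lands in $\mathcal H$ far more often than in $\mathcal S$. Both events can be extremely rare, so their leading exponents must be matched exactly.

**Lemma 7.** *If $A$, and then $M$, are large enough, every state $\rho$ with impurity $t>0$ has $\Pr_\rho(\mathcal H)>0$ and*
$$\Pr\nolimits_\rho(\mathcal S)\le\exp\big[-d(t/\epsilon-CM^2)\big]\Pr\nolimits_\rho(\mathcal H).$$

*Proof.* Let $I=\min_\psi\mathrm{KL}(\psi\|\rho)$, the minimum being over pure states. It depends only on the spectrum of $\rho$, and $I\le Ct^2$ by (4).

*Upper bound for $\mathcal S$.* Let $\bar P_\rho=\int e^{N\ell(U\rho U^\dagger)}dU$ be the marginal density of the data. On $\mathcal S$, Lemma 3 shows that at least half of this integral comes from $r\le C(t+\epsilon)$. By (11) and (12),
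$$\bar P_\rho\le2e^{N\ell(\hat\psi)}e^{-NI+CN\epsilon(t+\epsilon)}[C(t+\epsilon)]^{2d-2}.$$
By the same two equations, the marginal density for a random pure state is at least $e^{N\ell(\hat\psi)}e^{-Cd}\epsilon^{2d-2}$ on $\mathcal S$. That density integrates to at most one over $\mathcal S$, so
$$\Pr\nolimits_\rho(\mathcal S)\le\exp[-NI+Cd(1+t/\epsilon)].\tag{18}$$

*A rank-two state closer to $\rho$.* Let $\psi$ attain $I$. Then $t\le\|\rho-\psi\|\le Ct$, and by Lemma 5, $\psi$ is a leading eigenvector of $W(\rho)$. Define a Hermitian matrix $J$ by $\mathrm{Tr}\,\omega J=\ell_\omega(\psi)-\ell_\omega(\rho)$ for all states $\omega$. It equals $W(\psi)-W(\rho)$ plus a scalar, so $\psi$ is an eigenvector of $J$, with eigenvalue $I\ge0$.

On the other hand, $\mathrm{Tr}\,\rho J=-\mathrm{KL}(\rho\|\psi)\le-c\|\rho-\psi\|^2$, and $\rho$ has weight at most $\|\rho-\psi\|$ on $\psi^\perp$. Hence some pure $\phi\perp\psi$ has $\mathrm{Tr}\,\phi J\le-ct$. Set $m_0=2M\epsilon$ and $\tau=(1-m_0)\psi+m_0\phi$. Then
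$$\mathrm{KL}(\tau\|\rho)=\mathrm{KL}(\tau\|\psi)+\mathrm{Tr}\,\tau J\le I-cm_0t+Cm_0^2.\tag{19}$$

*A distribution for which $\mathcal H$ is typical.* With $\Pi=\psi+\phi$ and a constant $A_1$, define
$$q=p_\tau\Big[1+A_1\epsilon\Big(z_\Pi-\int p_\tau z_\Pi\Big)\Big].$$
This density is tame because $d\epsilon=o(1)$, and $\|q-p_\tau\|_{L^2}\le CA_1\epsilon$. By (1), $\nabla\ell_q(\tau)$ is a scalar plus $vA_1\epsilon\frac d{d+1}\Pi$. So $\tau$ maximizes $\ell_q$.

By Lemma 1 and (3), with $q$-probability at least $1-e^{-d}$,
$$Z_q\le A_0\epsilon,\qquad\|\sigma-\tau\|_1\le C\epsilon,\qquad\|\nabla\ell(\sigma)-\nabla\ell_q(\tau)\|\le C\epsilon .$$
These constants do not depend on $A_1$, $A$ or $M$. Fix $A_1$ so large that the top eigenvalue of $\nabla\ell(\sigma)$ must have multiplicity at most two. A maximizer $\sigma$ is supported on that eigenspace, so $\operatorname{rank}\sigma\le2$. By (3), the dataset is regular if $A$ is large in terms of $A_1$. Also $|m-m_0|\le C\epsilon\le M\epsilon$. So the dataset lies in $\mathcal H$.

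*Lower bound for $\mathcal H$.* Split $\log(q/p_\rho)=\log(q/p_\tau)+\log(p_\tau/p_\rho)$. We have $|\log(p_\tau/p_\rho)|\le|z_{\tau-\rho}|/\eta$ and $\|\tau-\rho\|_2\le C(t+m_0)$. Under $q$, the variable $\log(q/p_\rho)$ therefore has mean at most $\mathrm{KL}(\tau\|\rho)+C\epsilon(t+m_0)$ and variance at most $C(t+m_0)^2$.

By Chebyshev's inequality and $\sqrt N\le N\epsilon$, with $q$-probability at least $1/2$ the data lie in $\mathcal H$ and have log-likelihood ratio at most $N\,\mathrm{KL}(\tau\|\rho)+CN\epsilon(t+m_0)$. Changing measure and using (19),
$$\Pr\nolimits_\rho(\mathcal H)\ge\tfrac12\exp\big[-NI+(cM-C)\,dt/\epsilon-CM^2d\big].$$
Compare this with (18) and take $M$ large. ∎

*Proof of Theorem 1.* Fix $b,A,M,T_1$ as in the lemmas. If $t\le T_1\epsilon$, then Lemma 2 and (5), applied to a leading eigenstate of $\rho$, give $\Pr_\rho(\mathcal S)\ge\frac14e^{-C_2T_1^2d}$. The constant $C_2$ does not depend on $\delta$. Set $a=C_2T_1^2+1$.

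(i) Suppose first that $t\ge T_2\epsilon$, where $T_2\ge T_1$. Lemmas 4, 6 and 7 give
$$\mathbb E\Gamma\ge\epsilon\Pr\nolimits_\rho(\mathcal H)\Big[e^{-ad}-C\sqrt{1+t/\epsilon}\;e^{-d(t/\epsilon-CM^2)}\Big].$$
Fix $T_2$, independently of $\delta$, so that this is positive. Then fix $\delta$ by Lemma 4 with $T=T_2$.

If $T_1\epsilon\le t\le T_2\epsilon$, both $\mathcal S$ and $\mathcal H$ contribute positively. If $t\le T_1\epsilon$, then
$$\mathbb E\Gamma\ge\tfrac1{16}b\epsilon\,e^{-C_2T_1^2d}-2e^{-ad}\epsilon>0 .$$
This covers every state.

(ii) Let $\psi$ be the leading eigenstate of $\rho$, and let $t\le c\epsilon$ with $c$ small. By Lemma 2 and (5), the data miss $\mathcal S$ with probability at most $e^{-cd}$.

On $\mathcal S$, the outcome $\mathbb 1-\psi$ has probability $t$ under $\rho$ and at least $m$ under $\sigma$. Fidelity cannot decrease under measurement, so $L_1(\rho,\sigma)\ge\frac12(\sqrt m-\sqrt t)^2\ge c\epsilon$. This proves the lower bound.

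By (7), the loss of $\rho^\star$ on $\mathcal S$ is at most $t+\|\hat\psi-\psi\|^2\le t+C(Z_\rho+\epsilon)^2$. Off $\mathcal S$ it is at most $\|\sigma-\rho\|_1+2h\le C(Z_\rho+\epsilon)$. Lemma 1 and Cauchy–Schwarz bound the risk by $t+C\epsilon^2+C\epsilon e^{-cd}$. Decreasing $c$ absorbs the factor $\sqrt d$ in the last term. ∎

Our second theorem shows that a dominating estimator cannot do essentially better at pure states.

**Theorem 2.** *In the same range of $d$ and $N$, suppose that $R_j(\rho,\hat\rho)\le R_j(\rho,\sigma)$ for all $\rho$. Then $R_j(\psi,\hat\rho)\ge e^{-Cd}/\sqrt N$ for every pure $\psi$, and*
$$\sup_{\psi\text{ pure}}R_j(\psi,\hat\rho)\ge c\left(\frac dN+\frac{e^{-Cd}}{\sqrt N}\right).$$

*Proof.* We use a two-point argument of the kind developed by Brown and Low [20]. Let $\rho=(1-t)\psi+t\phi$, with $\phi\perp\psi$ and $t=T\epsilon$. Since $\rho$ has rank two, Lemma 1 gives $R_1(\rho,\hat\rho)\le R_j(\rho,\sigma)\le C\epsilon$, with $C$ independent of $T$.

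Let $E$ be the event $\langle\phi|\hat\rho|\phi\rangle>t/4$. Off $E$, measuring $\phi$ shows that $L_1(\rho,\hat\rho)\ge t/8$. So $\Pr_\rho(E)\ge1/2$ for a large constant $T$, and (5) gives $\Pr_\psi(E)\ge e^{-Cd}$. On $E$ we have $L_1(\psi,\hat\rho)\ge t/8$, which proves the first claim.

For any measurement on $N$ copies and any estimator, the Haar average of $R_2$ over pure states is at least $(d-1)/(N+d)$ [21]. Together with the first claim, this proves the second. ∎

*Comment:* By Lemma 1 and Theorem 1, MLE has risk $\asymp\sqrt{d/N}$ at every pure state. The largest factor by which a dominating estimator can reduce it at all pure states therefore lies between $c\min\{\sqrt{N/d},e^{cd}\}$ and $C\min\{\sqrt{N/d},e^{Cd}\}$. For fixed $d$, the $1/\sqrt N$ law of [3] does return, but only once $N$ is exponential in $d$.

**Examples:** First, take a pure state. Equations (9) and (10) show that $1-\langle\psi|\sigma|\psi\rangle=(2\nu/\alpha+o(1))\epsilon$ in probability, and Lemma 1 supplies uniform integrability. As $d\to\infty$, $z_\psi$ becomes a standard exponential variable under the uniform measure. With $K=\int_0^\infty e^{-z}(\eta+vz)^{-1}dz$, this gives $\nu^2\to v^2K$ and $\alpha\to K-1$. Hence
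$$R_2(\psi,\sigma)=\left(\frac{2v\sqrt K}{K-1}+o(1)\right)\sqrt{\frac dN}.$$
For $N=d^5$, MLE has infidelity of order $d^{-2}$ and $\rho^\star$ has infidelity of order $d^{-4}$. MLE would need order $d^9$ copies to catch up.

Next, take the maximally mixed state. Here $f(\mathbb 1/d,\hat\rho)=\mathrm{Tr}\sqrt{\hat\rho}/\sqrt d$, which is smallest when $\hat\rho$ is pure. So a rule that merely replaces some mixed estimates by pure ones can never dominate MLE. A second modification, such as the hedge on $\mathcal H$, is unavoidable.

Finally, consider a simplified rule that reports $\hat\psi$ when the three eigenvalue conditions of $\mathcal S$ hold, and $\sigma$ otherwise. It requires only diagonalizing the MLE. If $Z_\rho\le A_0\epsilon$ and $m\le\epsilon/b$, then (3) and (7) make the dataset regular, provided $A$ was chosen large enough. So for every true state, with probability at least $1-e^{-d}$, this rule is within $4h$ of $\rho^\star$ in trace norm.

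**Discussion:** The inadmissibility found in [2] can cost MLE its rate of convergence. In the setting studied here, MLE needs quadratically more data on pure states, in terms of the target infidelity, and gains nothing at any other state in return. Reference [2] traces inadmissibility to MLE's occasional pure estimates. In high dimension, the large loss at pure states has the opposite cause: MLE spreads weight over many small eigenvalues, and on the datasets that show this pattern, that weight helps no plausible true state.

Our results have limits. We have not optimized the constants or estimated $d_0$, and we do not claim that $\rho^\star$ is itself admissible. We know no efficient exact test of regularity, although the last example shows that it rarely matters. The proof uses unitary covariance and nonzero readout noise. We leave open whether the same margin holds for noiseless or Pauli measurements, and whether one dominating estimator can attain the fast rate at all well-conditioned low-rank states.
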